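# The Cost of Interference in Multi-user Semantic MIMO Alignment: An Order-Tight Lower Bound for Linear Transceivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative semantic water-filling (ISWF) was recently proposed for aligning latent spaces over a MIMO interference channel that is constant over $K$ uses. In simulations it approaches the interference-free benchmark as $K$ grows. We determine how close any linear transceivers, centralized or not, can come to this benchmark. Pool the signal-to-noise ratios that the links, each transmitting alone, would give to their $K$ leading latent features. Remove the $K$ largest, and call the sum of squares of the rest the *overflow*. For generic channels, the least normalized excess distortion equals the overflow up to constants that depend on the network and the powers, but not on $K$ or the semantic spectra. If the overflow is zero, sequential unit-step ISWF attains the benchmark in two sweeps. With single-antenna receivers, it stays within such a constant of the optimum after four sweeps, whether or not it converges. One extra receive antenna can make every Nash equilibrium worse than the optimum by a factor of order $K$. For power-law spectra with at least $K$ features, we find an explicit load threshold above which the gap to the benchmark persists as $K\to\infty$.

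## I. Introduction

Independently trained neural networks describe the same data in different coordinates. When they communicate over a wireless link, the transceivers must translate between their latent spaces while compressing the message and overcoming noise. If several links share the medium, they also compete for signal dimensions.

Di Poce, Merluzzi, Calvanese Strinati and Di Lorenzo [1] model this competition as a game among linear transceivers. They derive a water-filling best response, iterate it in the ISWF algorithm, and give sufficient conditions for convergence under weak interference. Their experiments compare ISWF with an ideal system free of multi-user interference, the *MUI-less benchmark*, and the gap narrows as the number of channel uses grows. This leaves open how much of the gap a better design could remove. We answer this question for linear transceivers, up to constant factors.

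**Related works.** The point-to-point alignment model is due to Pandolfo et al. [2]. For a single link, the optimal linear transceiver under a weighted mean squared error (MSE) is classical [3], [4]. For several links, cooperative algorithms seek local optima [5], and the game-theoretic analyses [1], [6] study uniqueness and convergence. Neither approach bounds the distance to the global optimum.

In rate games, water-filling equilibria can be inefficient [7] and can exhibit Braess-type paradoxes [8]. Orthogonal allocation is known to be optimal among power allocations under strong crosstalk [9]. Converses for interference alignment [10] count interference-free streams, and do not measure distortion at finite power.

The closest ideas come from CDMA sequence design. Our converse ends with a rank argument on a Gram matrix, in the manner of Welch [11]. Our threshold resembles the effective-bandwidth conditions of Viswanath, Anantharam and Tse [12]. Moving into unoccupied dimensions is the interference avoidance of Rose, Ulukus and Yates [13]. The results of [12], [13] concern a common receiver. Here the receivers are distinct, the channels are non-reciprocal, and each link decides how many features to send and at what powers. To our knowledge, no matching bounds were known in this setting.

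**Contributions.** We assume generic channels (A1 and A2 below). ISWF always means its sequential, unit-step version. Constants may depend on the network and the powers, but not on $K$ or, in *i)–iii)*, on the spectra.

- *i)* Every linear design has normalized excess distortion at least a constant times the overflow. Time division matches this bound up to a constant (Theorem 1).
- *ii)* The benchmark is attainable exactly when the active features of all links fit in $K$ channel uses. ISWF then attains it in two sweeps, at any interference strength (Theorem 2).
- *iii)* With single-antenna receivers, ISWF is within a constant factor of the best linear design from the end of its fourth sweep on (Theorem 3).
- *iv)* With one two-antenna receiver, every equilibrium can lose a factor of order $K$ (Theorem 4).
- *v)* For power-law spectra with at least $K$ features, we locate the load threshold. If all decay exponents lie in $(1/2,1)$, the gap just above the threshold is cubic in the overload (Corollary 1).

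**Outline.** Sections II and III give the model and define the overflow. Section IV proves the lower bound, Section V analyzes ISWF, and Section VI treats power-law spectra. Section VII concludes. The longer proofs are in the appendices.

**Notation.** We write $[x]_+=\max(x,0)$, $\preceq$ for the semidefinite order, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. We use the theorems of Weyl, Ky Fan, Cauchy, Hoffman–Wielandt and Eckart–Young [14]. The *trace inequality* states that $\operatorname{tr}XY\ge\sum_m\lambda_m^\downarrow(X)\lambda_m^\uparrow(Y)$ for Hermitian $X,Y$, with equality exactly when a common eigenbasis realizes this pairing. The link index is dropped when it is fixed.

## II. System Model

We use the model of [1], with $L\ge2$ links carrying independent, whitened latent vectors. Transmitter $l$ applies a matrix $F_l$ and sends the result over $K$ channel uses. The channel from transmitter $j$ to receiver $l$ is $H_{jl}=I_K\otimes\bar H_{jl}$. Null constraints toward primary users, taken to be the same in every channel use, are absorbed into $\bar H_{jl}$ by projection.

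After rescaling, the noise covariance is $I$, $\|\bar H_{ll}\|_2=1$, and the power constraint is $\operatorname{tr}F_lF_l^H\le K\gamma_l$. Thus $\gamma_l>0$ is the SNR on the strongest spatial mode. A *linear design* is any feasible tuple $(F_1,\dots,F_L)$. It may mix antennas and channel uses arbitrarily. Put

$$R_l=I+\sum_{j\ne l}H_{jl}F_jF_j^HH_{jl}^H,\qquad \Psi_l=H_{ll}^HR_l^{-1}H_{ll}\preceq I.\tag{1}$$

Let $P_l\neq0$ be the cross-covariance between the receiver's and the transmitter's latent vectors. Apart from a constant that no transceiver affects, the alignment MSE is

$$D_l=\min_G\Big\{\|P_l-GH_{ll}F_l\|_F^2+\operatorname{tr}GR_lG^H\Big\}=\operatorname{tr}\big\{(I+F_l^H\Psi_lF_l)^{-1}P_l^HP_l\big\}.\tag{2}$$

The singular values $\sigma_{l,1}\ge\sigma_{l,2}\ge\cdots$ of $P_l$, padded with zeros, form the *semantic spectrum*. We call the index $m$ a *feature*.

We assume throughout:

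- **A1)** The largest singular value of each $\bar H_{ll}$ is simple, with unit singular vectors satisfying $\bar H_{ll}v_l=u_l$. All other singular values are at most $\eta<1$.
- **A2)** The dominant beams interfere: $a_{jl}=|u_l^H\bar H_{jl}v_j|^2>0$ for all $j\ne l$.

Both hold almost surely under Rician fading. We write

$$a=\min_{j\ne l}a_{jl},\quad A=\max_{j\ne l}\|\bar H_{jl}\|_2^2,\quad N=\max_l\operatorname{rank}\bar H_{ll},\quad \Gamma=\sum_l\gamma_l,\quad\gamma_{\min}=\min_l\gamma_l,$$

and $U_l=I_K\otimes u_l$, $V_l=I_K\otimes v_l$.

## III. Problem Formulation

We first recall the best response [1], [3], [4].

**Lemma 1.** *Fix the other links. Let $1\le n_1\le n_2\le\cdots$ be the reciprocals of the nonzero eigenvalues of $\Psi$, followed by $\infty$. The minimizers of $D$ are the matrices*

$$F=\sum_{m:\,x_m>0}\sqrt{\varphi_m}\,w_mp_m^H,\qquad \varphi_m=n_mx_m,\qquad x_m=\Big[\frac{\sigma_m}{\sqrt{\mu n_m}}-1\Big]_+.\tag{3}$$

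*Here the $w_m$ are orthonormal eigenvectors of $\Psi$ for $1/n_m$, the $p_m$ are orthonormal eigenvectors of $P^HP$ for $\sigma_m^2$, and $\mu$ is set by $\sum_m\varphi_m=K\gamma$. The minimum is $\sum_m\sigma_m^2/(1+x_m)$.*

*Proof.* See Appendix A. ∎

A feature is *active* if $x_m>0$. Otherwise $\varphi_m=0$. A *sweep* of ISWF replaces $F_1,\dots,F_L$ in turn by best responses (3), with ties broken arbitrarily. This is the Gauss–Seidel scheme of [1] with unit step. A Nash equilibrium (NE) is a design in which every $F_l$ is a best response.

**The benchmark.** Setting $R_l=I$ in Lemma 1 gives the MUI-less distortion $D_l^0$ and a multiplier $\mu_l$. Denote the corresponding $n_m$ by $z_m$, so that $z_m=1$ for $m\le K$ and $z_m\ge\eta^{-2}$ for $m>K$. The benchmark SNR of feature $m$ is

$$s_{l,m}=\Big[\frac{\tau_{l,m}}{\sqrt{z_m}}-1\Big]_+,\qquad \tau_{l,m}=\frac{\sigma_{l,m}}{\sqrt{\mu_l}},\qquad\sum_mz_ms_{l,m}=K\gamma_l.\tag{4}$$

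Let $M_l\ge1$ count the features $m\le K$ with $s_{l,m}>0$. The power spent decreases in $\mu$, so evaluating it at $\sqrt\mu=\sigma_{l,M}$ gives

$$M_l=\max\Big\{M\le K:\ \sigma_{l,M}>0,\ \sum_{m\le M}\Big(\frac{\sigma_{l,m}}{\sigma_{l,M}}-1\Big)<K\gamma_l\Big\}.\tag{5}$$

We measure a design by its *normalized excess distortion*

$$E=\sum_lE_l,\qquad E_l=\frac{D_l-D_l^0}{\mu_l}\ge0.\tag{6}$$

Since $\mu_l$ is the marginal value of transmit energy, $E_l$ is in units of energy. It does not change when $P_l$ is rescaled.

**The overflow.** Pool the $LK$ numbers $s_{l,m}$ with $m\le K$, and select the $K$ largest. Break ties so that link $l$ contributes an initial segment $m\le k_l$, called its *head*. Then $\sum_lk_l=K$. The features $k_l<m\le K$ form its *tail*. The overflow is

$$\mathcal W=\sum_l\mathcal W_l,\qquad \mathcal W_l=\sum_{k_l<m\le K}s_{l,m}^2.\tag{7}$$

The selected numbers sum to at most $K\Gamma$. Hence every tail feature has $s_{l,m}\le\Gamma$ and $\tau_{l,m}\le1+\Gamma$.

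## IV. A Lower Bound for All Linear Transceivers

**Theorem 1.** *Under A1 and A2, for every $K$ and all semantic spectra, the minimum of $E$ over linear designs satisfies*

$$\frac{a(1-\eta)^2(1-\sqrt\eta)^2}{3L(1+3A)(1+\Gamma)^2}\;\mathcal W\ \le\ \min E\ \le\ \Big(N+\frac{N^2(1+\Gamma)^2}{\gamma_{\min}}\Big)\mathcal W.\tag{8}$$

*The upper bound is met by time division, with $k_l$ channel uses reserved for link $l$.*

### A. Achievability

**Lemma 2.** *Suppose a link drops a set $\mathcal D$ of features. It sends the others without interference on modes of gain $1/z_m$, with their benchmark powers rescaled to meet the budget. Then*

$$E_l\le\sum_{m\in\mathcal D}z_ms_m^2+\frac1{K\gamma}\Big(\sum_{m\in\mathcal D}z_ms_m\Big)^2.\tag{9}$$

*Proof.* Write $\sum_{\mathcal D}z_ms_m=fK\gamma$. Active features have $\tau_m^2=z_m(1+s_m)^2$, so dropping $\mathcal D$ costs $\sum_{\mathcal D}z_ms_m^2+fK\gamma$. If $f=1$ we are done. Otherwise, multiplying the remaining powers by $1/(1-f)$ gains

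$$z_ms_mf\,\frac{1+s_m}{1-f+s_m}\ge z_ms_mf$$

on feature $m$. These gains total at least $f(1-f)K\gamma$. ∎

With $k_l$ reserved uses, link $l$ has $k_l$ copies of each spatial mode. Write $m=iK+r$ with $0\le i<N$ and $1\le r\le K$, and drop the features with $r>k_l$. A dropped active feature satisfies

$$z_ms_m^2=(\tau_m-\sqrt{z_m})^2\le s_r^2,\qquad z_ms_m\le\tau_rs_r\le(1+\Gamma)s_r.$$

Each tail index $r$ occurs at most $N$ times, and $\sum_{\rm tail}s_r\le\sqrt{K\mathcal W_l}$. Substitution in (9) proves the upper bound.

### B. Converse

A general design may tilt its beams, use weaker spatial modes, or give a single feature a power of order $K$. The next lemma extracts from any design a bounded part whose deviations are controlled by $E_l$.

**Lemma 3.** *Fix a linear design and put $\varepsilon_l=E_l/(1-\eta)$. For each link there are a matrix $Z_l$ with $K$ columns and a diagonal matrix $\Xi_l$, whose $m$-th entry is at least $(1-\sqrt\eta)\,s_{l,m}/(1+s_{l,m})$, such that $Z_lZ_l^H\preceq F_lF_l^H$, $\|Z_l\|_2\le1$, and*

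$$\|Z_l^HZ_l-\Xi_l\|_F^2\le2\varepsilon_l,\qquad \operatorname{tr}Z_l^H(I-\Psi_l)Z_l\le\varepsilon_l.\tag{10}$$

*Proof.* See Appendix B. ∎

Write $Z_l=V_lT_l+Z_l'$, where $T_l=V_l^HZ_l$ is $K\times K$. Put $\bar\varepsilon_l=E_l/(1-\eta)^2$. We use the following decomposition into positive semidefinite terms:

$$I-\Psi_l=(I-H_{ll}^HH_{ll})+H_{ll}^H(I-R_l^{-1})H_{ll}.\tag{11}$$

*Diagonal blocks.* The first term of (11) dominates $(1-\eta^2)(I-V_lV_l^H)$, so (10) gives $\|Z_l'\|_F^2\le\bar\varepsilon_l$. Also $T_l^HT_l=Z_l^HZ_l-Z_l'^HZ_l'$ and $\|Z_l'\|_2\le1$. Therefore

$$\|T_l^HT_l-\Xi_l\|_F^2\le(1+\sqrt2)^2\bar\varepsilon_l\le6\bar\varepsilon_l.$$

*Off-diagonal blocks.* For $j\ne l$, let $B=H_{jl}Z_jZ_j^HH_{jl}^H$. Then $R_l\succeq I+B$ and $\|B\|_2\le A$, so $I-R_l^{-1}\succeq B/(1+A)$. By (10) and the second term of (11),

$$\|Z_l^HH_{ll}^HH_{jl}Z_j\|_F^2\le(1+A)\bar\varepsilon_l.$$

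The matrix on the left equals

$$(u_l^H\bar H_{jl}v_j)\,T_l^HT_j+T_l^HU_l^HH_{jl}Z_j'+Z_l'^HH_{ll}^HH_{jl}Z_j.$$

The last two terms have squared Frobenius norms at most $A\bar\varepsilon_j$ and $A\bar\varepsilon_l$. Hence

$$a\|T_l^HT_j\|_F^2\le3\big[(1+2A)\bar\varepsilon_l+A\bar\varepsilon_j\big].$$

*Rank bound.* Let $T=[T_1,\dots,T_L]$ and $\Xi=\operatorname{diag}(\Xi_1,\dots,\Xi_L)$. Summing over the blocks and using $a\le A$ gives

$$\|T^HT-\Xi\|_F^2\le\frac{3L(1+3A)}{a(1-\eta)^2}\,E.$$

The matrix $T^HT$ has rank at most $K$. By Eckart–Young, the left side is at least the sum of squares of all but the $K$ largest entries of $\Xi$. Since $s/(1+s)$ is increasing and tail features have $s\le\Gamma$, this sum is at least $(1-\sqrt\eta)^2\mathcal W/(1+\Gamma)^2$. Theorem 1 follows. ∎

**Remark 1.** The number of features that fit at no cost is $K$, rather than $KN$. Antennas can separate links that share a channel use, but under A2 this always sacrifices beamforming gain, so antennas affect only the constants. We have not optimized these constants. Their ratio grows with the SNR, and as $a\to0$ or $\eta\to1$.

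## V. Efficiency of Iterative Semantic Water-Filling

### A. Reaching the Benchmark

**Theorem 2.** *Assume A1 and A2, and let $\Delta=[\sum_lM_l-K]_+$.*

*(a) Some linear design has $D_l=D_l^0$ for all $l$ if and only if $\Delta=0$. In that case these designs are exactly the NE, and ISWF reaches one within two sweeps from any start.*

*(b) If $M_l<K$ for all $l$, every NE satisfies*

$$E_l\le\Big(1+\frac1{\gamma_l}\Big)\sum_{m>M_l-\Delta}s_{l,m}^2.\tag{12}$$

*Proof.* We first show that if $M=M_l<K$, every best response of link $l$ has rank at most $M$, whatever the interference. Put $t=\sqrt{\mu_l/\mu}$ in (3), so that $x_m=[t\tau_m/\sqrt{n_m}-1]_+$. Suppose $x_{M+1}>0$. Since $\tau_{M+1}\le1$, we get $t/\sqrt{n_m}>1$, and so $x_m\ge s_m$, for all $m\le M$. The power spent is then at least $\sum_{m\le M}s_m+x_{M+1}>K\gamma$, a contradiction.

By (11), the eigenspace of $\Psi_l$ for the eigenvalue 1 consists of the vectors $V_ly$ such that $U_ly$ is orthogonal to the received interference. If each other link $j$ has rank at most $M_j$, this space has dimension at least $M_l-\Delta$. Link $l$ can then keep its first $[M_l-\Delta]_+$ features in Lemma 2. By Cauchy–Schwarz, its best response satisfies (12). This proves (b).

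For (a), if $\Delta>0$ then $\mathcal W>0$, and Theorem 1 excludes $E=0$. If $\Delta=0$, then all $M_l<K$, and (12) shows that every NE attains the benchmark. Conversely, a design that attains it is an NE, since no response can do better.

Finally, all the rank bounds hold after one sweep. In the second sweep, link $l$ therefore attains $D_l^0$ with a response $F_l=V_lT_l$ for which $U_lT_l$ is orthogonal to the interference. For $j<l$ this reads $(u_l^H\bar H_{jl}v_j)T_l^HT_j=0$, so $T_l^HT_j=0$ by A2. At the end of the sweep, the $T_l$ have mutually orthogonal ranges. Every received signal is then orthogonal to its interference, and all links attain the benchmark. ∎

**Remark 2.** The sufficient condition for convergence in [1] becomes more restrictive as the spectrum becomes ill-conditioned. The condition $\Delta=0$ benefits from fast decay, which lowers $M_l$ in (5).

### B. Single-Antenna Receivers

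**Theorem 3.** *Assume A2, and let every receiver have one antenna. There is a constant $C=C(L,a,A,\Gamma,\gamma_{\min})$ such that, for every $K$, all spectra and any start, every ISWF iterate from the end of the fourth sweep on satisfies $E\le C\,\mathcal W$. So does every NE.*

*Proof.* See Appendix C. ∎

By Theorem 1, no centralized linear design improves on these iterates by more than a constant factor. The statement requires neither weak interference nor the existence of an equilibrium.

### C. One More Antenna

Theorem 3 does not extend to MIMO receivers. Consider two single-antenna transmitters with $\gamma_1=\gamma_2=1$ and, for any $\alpha>0$,

$$\bar H_{11}=\begin{bmatrix}1\\0\end{bmatrix},\qquad \bar H_{21}=\sqrt\alpha\begin{bmatrix}1\\1\end{bmatrix},\qquad \bar H_{22}=1,\qquad \bar H_{12}=\sqrt\alpha.$$

These channels satisfy A1 and A2. Let $P_1$ have exactly $K$ nonzero singular values, all equal, and let $P_2$ have rank one.

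**Theorem 4.** *In this network, for $K\ge\max(2,\alpha)$, we have $\mathcal W=1$, and time division achieves $E\le1+1/K$. ISWF reaches an NE within two sweeps, and every NE has $E\ge0.4\,\alpha K$.*

*Proof.* Here $s_{1,m}=1$ for $m\le K$ and $s_{2,1}=K$, so $\mathcal W=1$. Reserving one use for link 2 gives $E_2=0$ and, by (9), $E_1\le1+1/K$.

Every best response of link 2 has covariance $Kww^H$ for a unit vector $w$. Then $\Psi_1$ equals 1 on $w^\perp$ and $1/n$ on $w$, where

$$n=\frac{1+2\alpha K}{1+\alpha K}\in(1,2).$$

By (3), link 1 responds with power $\varphi=\beta-1$ per dimension of $w^\perp$ and power $\varphi'=\sqrt n\,[\beta-\sqrt n]_+$ on $w$. The level $\beta$ solves $(K-1)\varphi+\varphi'=K$.

At $\beta=2$ this total is below $K$, and at $\beta=1+\sqrt n$ it is $K\sqrt n>K$. Hence $2<\beta<1+\sqrt n$, and

$$\varphi'>2\sqrt n-n>0.8,\qquad \varphi-\varphi'=(\sqrt n-1)(1+\sqrt n-\beta)>0.$$

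Thus $w$ remains the least interfered direction for link 2. The resulting design is an NE, and every NE has this form. Since $D_2^0/\mu_2=K+1$,

$$E_2=(K+1)\Big(\frac{D_2}{D_2^0}-1\Big)=\frac{(K+1)K\alpha\varphi'}{K+1+\alpha\varphi'}\ge0.4\,\alpha K.\qquad∎$$

**Remark 3.** As $K\to\infty$, the equilibrium ratio $D_2/D_2^0$ tends to at least $1+0.8\alpha$, while time division brings both ratios to 1. Now remove the second antenna of receiver 1. Then $n=1+\alpha K$ and $\beta\le3$, so $\varphi'=0$ once $\alpha K\ge8$, and every NE has $E\le1+1/K$. The extra antenna protects link 1 well enough that it no longer vacates the one dimension that link 2 needs.

## VI. Power-Law Semantic Spectra

If the latent dimensions stay fixed, then $\Delta=0$ once $K$ reaches their sum. We now let $K\to\infty$ while the latent vectors remain at least as long as the block. Let $\sigma_{l,m}=m^{-b_l}$ for $m\le d_l$, where $b_l>1/2$ and $d_l=\operatorname{rank}P_l\ge K$. Define the load of link $l$, the overload, and the relative gap by

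$$e_l=\min\Big\{1,\ \gamma_l\Big[\frac1{b_l}-1\Big]_+\Big\},\qquad\delta=\sum_le_l-1,\qquad \mathcal G=\sum_l\Big(\frac{D_l}{D_l^0}-1\Big).$$

**Corollary 1.** *Fix the powers and channels satisfying A1 and A2, and let $K\to\infty$.*

*(a) If $\delta<0$, ISWF achieves $\mathcal G=0$ in two sweeps for all large $K$.*

*(b) If $\delta>0$, every sequence of linear designs has $\liminf\mathcal G\ge c_1\delta^3$.*

*(c) If $0<2\delta\le e_l<1$ for all $l$, then $\limsup\mathcal G\le c_2\delta^3$ for time division and for every sequence of NE. With single-antenna receivers, this also holds for ISWF after four sweeps.*

*The constants $c_1,c_2>0$ depend only on the channels, the $b_l$, and positive lower and upper bounds on the $\gamma_l$.*

*Proof.* The average $\frac1M\sum_{m\le M}((M/m)^b-1)$ tends to $b/(1-b)$ for $b<1$, and to infinity otherwise. By (5), $M_l/K\to e_l$. Part (a) follows from Theorem 2. For $\delta>0$ we get $\Delta/K\to\delta$.

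Next, (4) gives $D_l^0/\mu_l\ge K\gamma_l$ and $\tau_K\le1+\gamma_l$. Hence

$$K\gamma_l\le\frac{D_l^0}{\mu_l}\le\sum_{m\le K}(1+s_m)+\sum_{m>K}\tau_m^2\le K(1+\gamma_l)+\frac{K(1+\gamma_l)^2}{2b_l-1}.$$

So $\mathcal G$ and $E/K$ agree up to constants.

For (b), the tails contain exactly $\Delta$ positive entries, so some link has at least $\Delta/L$ of them. These are its last positive entries. Since

$$s_m\ge(M_l/m)^{b_l}-1\ge\frac{M_l-m}{2K}\qquad(m\le M_l),$$

we obtain $\mathcal W\ge(1+o(1))K\delta^3/(12L^3)$. Now apply Theorem 1.

For (c), we have $b_l<1$, and $M_l<K$ for large $K$. Thus $\tau_{M_l+1}\le1$, and

$$s_m\le\frac{M_l+1}{m}-1\le\frac{\Delta}{M_l-\Delta}\qquad(M_l-\Delta<m\le M_l).$$

Both $\mathcal W_l$ and the sum in (12) are therefore at most $(4+o(1))K\delta^3/e_l^2$. Apply Theorems 1–3. ∎

For example, three equal-power links with $b_l=3/4$ reach the benchmark for large $K$ at every SNR below 0 dB. Above 0 dB, no linear design approaches it. If all $b_l\ge1$, ISWF reaches it for large $K$ at every fixed SNR.

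## VII. Conclusions

For generic channels, the overflow determines the unavoidable cost of interference in linear latent space alignment, up to constants that depend on the network and the powers. Unit-step sequential ISWF is optimal when the overflow vanishes, and order-optimal after four sweeps when the receivers have one antenna. With more receive antennas, coordination can reduce its excess distortion by a factor of order $K$.

The lower bound does not cover nonlinear transceivers. Above the threshold, our upper bounds apply to whatever equilibria exist, and we prove existence only in the example of Section V-C. The best dependence of the constants on the SNR remains open.

## Appendix A: Proof of Lemma 1

Take any feasible $F$, and write $F^H\Psi F=\sum_mx_mp_mp_m^H$ with $x_1\ge x_2\ge\cdots$ and orthonormal $p_m$. By the trace inequality,

$$D\ge\sum_m\frac{\sigma_m^2}{1+x_m}.\tag{13}$$

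For $x_m>0$, put $y_m=Fp_m/\sqrt{x_m}$ and $\nu_m=\|y_m\|^2\ge1$. Sums involving $\nu_m$ run over these indices. We have $\sum_mx_my_my_m^H\preceq FF^H$, so $\sum_mx_m\nu_m\le K\gamma$.

The vectors $w_m=\Psi^{1/2}y_m$ are orthonormal, and $\nu_m\ge w_m^H\Psi^\dagger w_m$, where $\Psi^\dagger$ is the pseudoinverse. Ky Fan's principle on the range of $\Psi$ gives

$$\sum_{m\le p}(\nu_m-n_m)\ge0\quad\text{for all }p.\tag{14}$$

Summation by parts yields $\sum_mn_mx_m\le K\gamma$. Under this constraint, the KKT conditions show that the right side of (13) has the unique minimizer $x$ given in (3). The matrices in (3) attain this value.

Conversely, a minimizer has equality in (13), so the $p_m$ can be chosen as stated. It also has $Fp_m=0$ when $x_m=0$, and equality in (14) whenever $x_p>x_{p+1}$. For such $p$, the vectors $y_1,\dots,y_p$ lie in the range of $\Psi$, and $w_1,\dots,w_p$ span an invariant subspace for its $p$ largest eigenvalues. Within a block of equal positive $x_m$, formula (3) forces $n_m$ to be constant. Hence each $w_m$ is an eigenvector and $y_m=\sqrt{n_m}\,w_m$. ∎

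## Appendix B: Proof of Lemma 3

Keep $x_m,y_m,\nu_m$ from the first part of Appendix A, for the given $F$. For $z_m<\infty$ and $x\ge0$, define

$$h_m(x)=\frac{\tau_m^2}{1+x}+z_mx-\frac{\tau_m^2}{1+s_m}-z_ms_m\ge0.$$

By (13), (4) and the power constraint,

$$E_l\ge\sum_mh_m(x_m)+\sum_mx_m(\nu_m-z_m).\tag{15}$$

Since $n_m\ge z_m$, (14) shows that the partial sums of $\nu_m-z_m$ are nonnegative.

*Removing the weaker modes.* Put $\theta=[\sqrt\eta\,\tau_K-1]_+$, so that $\theta\le\sqrt\eta\,s_K$. For $m>K$,

$$\tau_m^2/z_m\le\eta^2\tau_K^2\le\eta(1+\theta)^2.$$

Hence $h_m'(x)\ge(1-\eta)z_m$ for $x\ge\theta$, and so $h_m(x)\ge(1-\eta)z_m[x-\theta]_+$.

The function $x-(1-\eta)[x-\theta]_+$ is nonnegative and nondecreasing. Summation by parts therefore bounds the last sum in (15) below by $(1-\eta)\sum_m[x_m-\theta]_+(\nu_m-z_m)$. For $m>K$, the term $h_m(x_m)$ absorbs the negative part. Thus

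$$E_l\ge\sum_{m\le K}h_m(x_m)+(1-\eta)\sum_{m\le K}[x_m-\theta]_+(\nu_m-1).\tag{16}$$

*Capping the powers.* Let $g(x)=[x-\theta]_+/(1+x)$, a nondecreasing function with values in $[0,1)$. Set $\Xi=\operatorname{diag}(g(s_m))_{m\le K}$. Since $\theta\le\sqrt\eta\,s_m$, its entries satisfy the required lower bound.

For $m\le K$, direct computation gives $h_m(x)\ge(x-s_m)^2/(1+x)$, with equality if $\tau_m\ge1$. Also

$$|g(x)-g(s_m)|\le\frac{(1+\theta)|x-s_m|}{(1+x)(1+s_m)}\le\frac{|x-s_m|}{1+x}.$$

So (16) implies $\varepsilon'+\varepsilon''\le\varepsilon_l$, where

$$\varepsilon'=\sum_{m\le K}\big(g(x_m)-g(s_m)\big)^2,\qquad\varepsilon''=\sum_{m\le K}g(x_m)(\nu_m-1).$$

Let $Y$ have the $K$ columns $\sqrt{g(x_m)}\,y_m$, with a zero column when $x_m=0$. Then

$$YY^H\preceq FF^H,\qquad Y^H\Psi Y=\operatorname{diag}(g(x_m)),\qquad\operatorname{tr}Y^H(I-\Psi)Y=\varepsilon''.$$

By Weyl's monotonicity theorem, the decreasing eigenvalues $\omega_m$ of $Y^HY$ satisfy $\omega_m\ge g(x_m)$. These differences sum to $\varepsilon''$.

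Let the $m$-th column of $Z$ be the $m$-th left singular vector of $Y$, multiplied by $\sqrt{\min(\omega_m,1)}$. Then $\|Z\|_2\le1$ and $ZZ^H\preceq YY^H$, which gives the second bound in (10). The numbers $\min(\omega_m,1)-g(x_m)$ lie in $[0,1]$, so their squares sum to at most $\varepsilon''$. Therefore

$$\|Z^HZ-\Xi\|_F\le\sqrt{\varepsilon'}+\sqrt{\varepsilon''}\le\sqrt{2\varepsilon_l}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Here $\lesssim$ hides constants that depend only on $L,a,A,\Gamma,\gamma_{\min}$. The following lemma turns leakage of size $\zeta$ into overlap of size $\zeta^2$.

**Lemma 4.** *Let $Q_0,\dots,Q_{L-1}\succeq0$ be $K\times K$ matrices with range projectors $\Pi_j$. Suppose $\|\Pi_iQ_j\Pi_i\|_F\le\zeta$ whenever $i>j$. Then some $K\times K$ matrix $X$ satisfies $\|X^HX-Q_0\|_F\lesssim\zeta$ and $\operatorname{tr}X^HQ_jX\lesssim\zeta^2$ for all $j\ge1$.*

*Proof.* For any orthogonal projector $\Pi$ and any $Q\succeq0$, we have $\|\Pi Q\Pi\|_F=\|Q^{1/2}\Pi Q^{1/2}\|_F$.

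For $j\ge1$, let $S_j=\Pi_j(\sum_{i>j}\Pi_i)\Pi_j$. Split $\Pi_j=\Pi_j'+\Pi_j''$, where $\Pi_j''$ is the spectral projector of $S_j$ for eigenvalues above $1/(4L^2)$. Since $\Pi_j''\preceq4L^2S_j$, the matrix $B_j=\Pi_j''Q_j\Pi_j''$ has $\|B_j\|_F\le4L^3\zeta$.

For $i>j\ge1$ we have $\|\Pi_i'\Pi_j'\|_2\le1/(2L)$. Orthonormal bases of the ranges of the $\Pi_j'$ therefore have a joint Gram matrix $\succeq I/2$. So the projector $\Pi$ onto their span satisfies $\Pi\preceq2\sum_{j\ge1}\Pi_j$, and $\|\Pi Q_0\Pi\|_F\le2L\zeta$.

Take $X=(I-\Pi)Q_0^{1/2}$, which gives the first claim. Since $\Pi_j'X=0$,

$$\operatorname{tr}X^HQ_jX=\operatorname{tr}X^HB_jX\le2\|B_j\|_F\big(\|\Pi_jQ_0\Pi_j\|_F+\|\Pi Q_0\Pi\|_F\big)\lesssim\zeta^2.\qquad∎$$

**Setup.** With one receive antenna, $\Psi_l=V_lR_l^{-1}V_l^H$. Every update therefore gives $F_lF_l^H=V_lQ_lV_l^H$ for a $K\times K$ matrix $Q_l$, which contributes $a_{lj}Q_l$ to $R_j$.

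Consider one update of link $l$. Let $J=R_l-I$ have eigenvalues $\iota_1\le\dots\le\iota_K$, so that $n_m=1+\iota_m$ and $\sum_m\iota_m\le KA\Gamma$. We identify the $w_m$ with eigenvectors of $J$, and all indices are at most $K$. With $t=\sqrt{\mu_l/\mu}$,

$$Q_l=\sum_m\varphi_mw_mw_m^H,\qquad\varphi_m=\sqrt{n_m}\,[t\tau_m-\sqrt{n_m}]_+\ge t\tau_m-n_m,\tag{17}$$

and $\sum_m\varphi_m=\sum_ms_m=K\gamma$.

Put $r_m=[t^2\tau_m^2-1]_+$. Then $\varphi_m\le r_m$ for all $m$, and $\iota_m\le r_m$ for active $m$. Let $m^*$ be the larger of $k_l$ and the last active index. The bounds in Step $i$ below hold for every update in sweep $i$ or later.

**Step 1.** Summing (17) and using $\sum_m\tau_m\ge K\gamma$ gives $t\le1+(1+A\Gamma)/\gamma$.

If $t<1$, then $\varphi_m\le tn_ms_m$. Since $n_m$ increases and $s_m$ decreases, Chebyshev's sum inequality gives

$$\frac1t\le1+\frac1p\sum_{m\le p}\iota_m\qquad(m^*\le p\le K).\tag{18}$$

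This also holds trivially for $t\ge1$. Taking $p=K$ shows $1\lesssim t\lesssim1$. In particular, $\varphi_m\le r_m\lesssim1$ on the tail.

We claim that

$$\sum_{\rm tail}\varphi_m\lesssim\sum_{\rm tail}s_m\le\sqrt{K\mathcal W}.\tag{19}$$

Assume the tail is nonempty. If $t\ge\sqrt{n_{k_l+1}}$, then $\varphi_m\ge x_m\ge s_m$ on the head, and the claim follows from the equality of the total powers. Otherwise $x_m\le s_m$ on the tail, and active tail features have $n_m\le1+r_m\lesssim1$. The claim follows again.

**Step 2.** All other links have now updated at least once. Write $J=J'+B$, where $J'$ comes from their heads and $B$ from their tails. Then $\operatorname{rank}J'\le K-k_l$. Compressing $J$ to a $k_l$-dimensional subspace of $\ker J'$ and applying Cauchy interlacing gives

$$\max_{\rm head}\iota_m\le\|B\|_2,\qquad\sum_{\rm head}\iota_m\le\operatorname{tr}B,\qquad\sum_{\rm head}\iota_m^2\le\|B\|_F^2.\tag{20}$$

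By Step 1 for the other links, $\|B\|_2\lesssim1$ and $\operatorname{tr}B\lesssim\sqrt{K\mathcal W}$. In particular, $n_m\lesssim1$ for every active feature.

If $t>1$, then (17) gives $\varphi_m\ge ts_m-\iota_m$. Summing over the head,

$$(t-1)K\gamma\le t\sum_{\rm tail}s_m+\sum_{\rm head}\iota_m\lesssim\sqrt{K\mathcal W}.$$

On the tail, $r_m\lesssim s_m+[t-1]_+$. Hence

$$K[t-1]_+^2\lesssim\mathcal W,\qquad\sum_{\rm tail}r_m^2\lesssim\mathcal W.\tag{21}$$

**Step 3.** Applying (21) to the other links gives $\|B\|_F^2\lesssim\mathcal W$. Use (20) on the head and $\iota_m\le r_m$ on the active tail. Then apply (18) with $p=m^*$, together with Cauchy–Schwarz. This yields

$$\sum_{m\le m^*}\iota_m^2\lesssim\mathcal W,\qquad m^*[1-t]_+^2\lesssim\mathcal W.\tag{22}$$

By (17), $[ts_m-\varphi_m]_+\le[1-t]_++\iota_m$. Use this for $m\le m^*$, and the bound $ts_m$ for the remaining features, which lie in the tail. We obtain

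$$\sum_m[ts_m-\varphi_m]_+^2\lesssim\mathcal W.\tag{23}$$

**Step 4.** Mark quantities from the previous update of link $l$ with a superscript $\circ$. Apply Lemma 4 to

$$Q_0=\sum_m\min(\varphi_m^\circ,t^\circ s_m)\,w_m^\circ w_m^{\circ H}\preceq Q_l^\circ,$$

followed by the current covariances of the other links, in the order of their latest updates.

When each of these links updated, its interference dominated $a$ times every earlier matrix in the list. Its range is spanned by its active eigenvectors. So (22) verifies the hypothesis of the lemma with $\zeta\lesssim\sqrt{\mathcal W}$.

Let $\hat\varphi_m$ be the decreasing eigenvalues of the resulting $X^HX$. By (23) and Hoffman–Wielandt, $\sum_m(\hat\varphi_m-t^\circ s_m)^2\lesssim\mathcal W$. By the trace inequality, $\sum_m\hat\varphi_m\iota_m\le\operatorname{tr}X^HJX\lesssim\mathcal W$. Cauchy–Schwarz, (22) and $t^\circ\gtrsim1$ now give $\sum_{m\le m^*}s_m\iota_m\lesssim\mathcal W$.

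Active features have $\varphi_m\le\sqrt{n_m}\,(t\tau_m-1)\lesssim s_m+[t-1]_+$. With (21) and (22), this gives

$$\operatorname{tr}Q_lJ=\sum_m\varphi_m\iota_m\lesssim\mathcal W.\tag{24}$$

Next we bound $E_l$ just after the update. We have

$$\min_{x\ge0}\Big\{\frac{\tau^2}{1+x}+\frac{nx}{t^2}\Big\}=\tau^2-\frac{[t\tau-\sqrt n]_+^2}{t^2}.$$

The update attains this minimum for each feature, with $n=n_m$. The benchmark spends the same total power, and its value is at least the minimum with $n=1$. Subtracting,

$$t^2E_l\le\sum_m\Big([t\tau_m-1]_+^2-[t\tau_m-\sqrt{n_m}]_+^2\Big).$$

Since $\sqrt{n_m}-1\le\iota_m/2$, an active term is at most $\varphi_m\iota_m+\iota_m^2/4$. An inactive term is at most $\min(\iota_m^2,r_m^2)$. By (21), (22) and (24), $E_l\lesssim\mathcal W$ just after the update.

**Conclusion.** Consider any iterate from the end of the fourth sweep on. For each pair $j\ne l$, apply (24) to whichever link updated last. This gives $\operatorname{tr}Q_jQ_l\lesssim\mathcal W$. Hence the current interference $\tilde J$ at receiver $l$ satisfies $\operatorname{tr}Q_l\tilde J\lesssim\mathcal W$.

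Using the quantities from the latest update of link $l$, take $G=\sum_m\frac{\sqrt{\varphi_m}}{1+\varphi_m}P_lp_mw_m^H$ in (2). With the first sum now running over all features,

$$\frac{D_l}{\mu_l}\le\sum_m\frac{\tau_m^2}{1+\varphi_m}+\sum_{m\ \rm active}\frac{\tau_m^2}{(1+\varphi_m)^2}\,\varphi_m\,w_m^H\tilde Jw_m.$$

Since $\varphi_m\ge x_m$, the first sum is at most the value of $D_l/\mu_l$ just after that update. In the second sum, $\tau_m/(1+\varphi_m)\le\sqrt{n_m}/t\lesssim1$, so this sum is $\lesssim\operatorname{tr}Q_l\tilde J$. Therefore $E_l\lesssim\mathcal W$ for every $l$.

An NE is a constant sequence of ISWF iterates under suitable tie-breaking, so it obeys the same bound. ∎
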